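# Online FDR control with reinvested super-uniformity reward

Claude

*Autonomous unpublished manuscript*

**Abstract.** With conservative null $p$-values, such as those of discrete tests, an online multiple testing procedure is charged for more than it spends. The super-uniformity reward (SUR) of Döhler, Meah and Roquain refunds the difference and controls the marginal false discovery rate (mFDR). Control of the false discovery rate (FDR) itself was left open, because the refund destroys monotonicity. We construct a nonrandomized procedure that uniformly dominates the rewarded procedure of their general theorem and retains its mFDR guarantee. For a monotone base procedure, it also controls the FDR under independence or conditional positive dependence. The gain comes from reinvesting the discoveries that the base procedure misses. These cannot earn the full amount $\alpha$: with full reinvestment, rewarded LORD can have an FDR of order $\alpha\log(1/\alpha)$. We determine the discount that a budget condition must apply, including its leading constant. After $L$ base discoveries it is $\sqrt{\alpha\log L/((1-\lambda)L)}$, where $\lambda$ is the adaptivity parameter.

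## 1. Introduction

### 1.1. Background

In online multiple testing, each hypothesis in a stream must be decided before the next one is seen. Most procedures follow the $\alpha$-investing principle of Foster and Stine (2008): a test costs roughly its level, and a discovery earns about $\alpha$. This accounting controls the mFDR, which is a ratio of expectations. The FDR is the expectation of the ratio, and controlling it requires more structure.

### 1.2. Existing literature on online FDR control

The usual extra requirement is monotonicity: smaller past $p$-values must not lower future levels. It underlies FDR control for LORD and LORD++ (Javanmard and Montanari, 2018; Ramdas et al., 2017), SAFFRON (Ramdas et al., 2018) and ADDIS (Tian and Ramdas, 2019). Fisher (2022) allows positive dependence and asks only that the number of rejections be monotone.

Without monotonicity, one can use the time-uniform bounds of Katsevich and Ramdas (2020), which lose a multiplicative constant. One can also divide each cost by one plus the number of earlier discoveries (Zhang et al., 2025; Kuang et al., 2026), in which case later discoveries never dilute earlier costs. The SCORE$^+$ rules of Kuang et al. restore this dilution, assuming positive dependence between each null statistic and the procedure's own final rejection count. Xu et al. (2026) improve LOND-type rules under arbitrary dependence.

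### 1.3. Super-uniformity and monotonicity

Suppose that the null distribution function of the $t$-th $p$-value is bounded by a known function $F_t$. A test at level $\alpha_t$ then costs only $F_t(\alpha_t)$. Döhler, Meah and Roquain (2024), hereafter DMR, pass the reward $\alpha_t-F_t(\alpha_t)$ on to later tests. Their Theorem 4.3 shows that this preserves mFDR control for a general base procedure. (We use the numbering of their arXiv version.)

For discrete tests, $F_t$ is a step function. A discovery can push a level over a jump and so reduce the reward available later. Rewarded procedures are therefore not monotone in general, and DMR (Section 7.3) leave open the construction of rewarded procedures with FDR control.

### 1.4. Contributions of the paper

We call a discovery *extra* if the base procedure does not make it.

- We strengthen Theorem 4.3 of DMR in two ways (Theorem 3.1). Our critical values are uniformly at least as large as theirs. For a monotone base procedure, the FDR is controlled along with the mFDR, with no loss in level.
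- This follows from an FDR criterion for any procedure, monotone or not, that dominates a monotone one (Theorem 3.2).
- We show that rewarded LORD with full reinvestment does not control the FDR, even for independent $p$-values (Proposition 3.1).
- We find the sharp discount on extra discoveries (Theorem 4.1).

Table 1 summarizes the results, with $\delta_L=\sqrt{\alpha\log L/((1-\lambda)L)}$.

| Rule | Earned per extra discovery | FDR control | Result |
|---|---|---|---|
| SUR on top of a monotone base | $0$ | yes | Theorem 3.1 |
| Reinvested SUR | at least $\alpha-(2+o(1))\delta_L$ | yes | Theorem 3.1 |
| Linear budget, $\kappa>1$ | $\alpha-\kappa\delta_L$ for large $L$ | yes | Theorem 4.1 |
| Linear budget, $\kappa<1$ | $\alpha-\kappa\delta_L$ for large $L$ | no | Theorem 4.1 |
| Fully reinvested $\rho$LORD | $\alpha$ | no | Proposition 3.1 |

*Table 1. Overview. For $\lambda>0$, the rates concern procedures whose levels stay below $\lambda$.*

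### 1.5. Relation to other methods

Hao et al. (2026) also run a baseline on its own decisions and test above its levels. They add random perturbations and obtain asymptotic FDR control, whereas ours holds at every finite time.

Our proof starts from the standard correlation argument for monotone rules, as in Fisher (2022). We combine it with an idea from prediction with expert advice: one can lose almost nothing against one benchmark while losing only order $\sqrt{n\log n}$ against another (Even-Dar et al., 2008; Kapralov and Panigrahy, 2011). Lemma A.2 is the version of this idea needed here.

## 2. Preliminaries

### 2.1. Setting, procedures and assumptions

Let $p_1,p_2,\dots\in[0,1]$ be the $p$-values, let $\mathcal F_t=\sigma(p_1,\dots,p_t)$, and let $\mathcal H_0$ be the nonrandom set of true nulls. A *procedure* $\mathcal A$ is a sequence of critical values $\alpha_t\ge0$, each a measurable function of $(p_1,\dots,p_{t-1})$. Its decisions are $R_t=\mathbf 1\{p_t\le\alpha_t\}$. It is *monotone* if every $\alpha_t$ is coordinatewise nonincreasing. It *dominates* another procedure if its critical values are always at least as large.

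We are given nondecreasing functions $F_t:[0,1]\to[0,1]$ with $F_t(u)\le u$, extended by $F_t(u)=F_t(1)$ for $u>1$. We assume that
$$\mathbf P(p_t\le u\mid\mathcal F_{t-1})\le F_t(u),\qquad u\in[0,1],\ t\in\mathcal H_0.\tag{1}$$
For FDR control we also use the conditional positive regression dependence of Fisher (2022), with conditioning on the whole past. For $t\in\mathcal H_0$, $T\ge t$ and every bounded, measurable, coordinatewise nondecreasing $g$,
$$u\mapsto\mathbf E[g(p_1,\dots,p_T)\mid\mathcal F_{t-1},p_t=u]\quad\text{is nondecreasing.}\tag{2}$$
Both assumptions hold if each null $p_t$ is independent of the family of all other $p$-values and satisfies $\mathbf P(p_t\le u)\le F_t(u)$.

### 2.2. Error rates

Let $R(T)$ and $V(T)$ count the discoveries and the false discoveries up to time $T$. Define
$$\mathrm{FDP}(T)=\frac{V(T)}{1\vee R(T)},\qquad \mathrm{FDR}(T)=\mathbf E\,\mathrm{FDP}(T),\qquad \mathrm{mFDR}(T)=\frac{\mathbf EV(T)}{\mathbf E[1\vee R(T)]}.$$
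An error rate is *controlled* if it is at most the target $\alpha\in(0,1)$ for every $T$.

### 2.3. Charges and super-uniformity reward

Fix $\lambda\in[0,1)$, and put $m=1/(1-\lambda)$ and $\delta_\ell=\sqrt{m\alpha\log\ell/\ell}$. The *charges* of a procedure are
$$c_t=mF_t(\alpha_t)\mathbf 1\{p_t\ge\lambda\},\qquad C(T)=\sum_{t\le T}c_t.$$
A procedure is *capped* if $\lambda=0$ or all its critical values are below $\lambda$.

For a procedure $\mathcal A^0=(\alpha^0_t)$, let $L(T)$ denote its own number of discoveries. We call $\mathcal A^0$ a *base procedure* if
$$\alpha^0_T+\sum_{t<T,\ p_t\ge\lambda}\alpha^0_t\le(1-\lambda)\,\alpha\,(1\vee L(T))\quad\text{for all }T.\tag{3}$$
LORD++ (with $\lambda=0$) and SAFFRON (with a nonincreasing spending sequence) are monotone base procedures.

Let $\gamma'_t\ge0$ with $\sum_t\gamma'_t\le1$. The rewarded procedure $\mathcal A^\rho$ in Theorem 4.3 of DMR is given by $\alpha^\rho_1=\alpha^0_1$ and
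$$\alpha^\rho_T=\alpha^0_T+\sum_{t<T,\ p_t\ge\lambda}\gamma'_{T-t}\rho_t+\mathbf 1\{p_{T-1}<\lambda\}(\alpha^\rho_{T-1}-\alpha^0_{T-1}),\tag{4}$$
where $\rho_t=\alpha^\rho_t-F_t(\alpha^\rho_t)$. We write $C^\rho(T)$ for its total charge.

When $\mathcal A$ dominates $\mathcal A^0$, we let $N(T)=R(T)-L(T)$ count its extra discoveries, and $\sigma_1<\sigma_2<\cdots$ be their times.

## 3. Online FDR control

### 3.1. Warming up: full reinvestment fails

In (4), the base procedure runs on its own decisions, so extra discoveries earn nothing. A natural alternative feeds all discoveries back into the LORD++ formula:
$$\alpha_T=W_0\gamma_T+(\alpha-W_0)\gamma_{T-\tau_1}+\alpha\sum_{j\ge2}\gamma_{T-\tau_j}+\sum_{t<T}\gamma'_{T-t}\big(\alpha_t-F_t(\alpha_t)\big).\tag{5}$$
Here $W_0\in(0,\alpha)$, $\gamma$ is a nonnegative sequence with $\gamma_t=0$ for $t\le0$, and $\tau_j$ is the $j$-th discovery time of (5) itself. This is $\rho$LORD as written in Appendix C.3 of DMR. It controls the mFDR, but not the FDR.

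**Proposition 3.1.** *Let $\alpha<1/2$, $\sum_t\gamma_t=1$, and $\gamma'_t=\mathbf 1\{t\le h\}/h$ for an integer $h\ge1$. The supremum of $\mathrm{FDR}(T)$ for (5), over $T$, families $(F_t)$ and independent discrete $p$-values satisfying (1), is at least*
$$\frac{1-e^{-W_0}}2+\sum_{k\ge1}\frac{1-e^{-\alpha k}}{(k+1)(k+2)}.$$

The series equals $e^{2\alpha}(1-e^{-\alpha})\{-\log(1-e^{-\alpha})-e^{-\alpha}\}$, which is asymptotic to $\alpha\log(1/\alpha)$ as $\alpha\to0$. With $W_0=\alpha/2$, the bound exceeds $0.12$ at $\alpha=0.05$ and $0.28$ at $\alpha=0.2$.

### 3.2. Reinvesting at a discount

Call a time $t$ *regular* if $L(t-1)\ge1$ and either $\lambda=0$ or $\alpha_t<\lambda$. Split the total charge as $C=C^{\rm reg}+C^{\rm irr}$ accordingly. With $q_j=e^{-\sqrt j}$, define for $k\ge1$
$$b_k(c)=c\wedge\left(\frac{2c}{k+2}+\inf_{j\ge1}\Big\{q_jc+\frac m{2q_j}\log\big(1+j(j+1)(k+1)q_j\big)\Big\}\right),$$
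$$\beta_k(t)=C^{\rm irr}(t)+b_k\big(C^{\rm reg}(t)\big).$$
Note that $0\le\beta_k(t)\le C(t)$. The *budget* is $B(T)=\alpha$ if $L(T)=0$, and otherwise
$$B(T)=R(T)\left(\alpha-\sum_{k=L(T)}^{R(T)-1}\frac{\beta_k(t_k)}{k(k+1)}\right),\qquad t_k=\sigma_{k-L(T)+1}-1.\tag{6}$$
The sum has one term per extra discovery. The *surplus* is $S(T)=B(T)-\alpha(1\vee L(T))$.

**Definition 3.1.** Let $\omega_T\in[0,1]$ be any $\mathcal F_{T-1}$-measurable spending fractions. The *reinvested SUR procedure* is defined recursively by $Q(0)=0$ and
$$\alpha_T=\alpha^\rho_T\vee\Big(F_T(\alpha^\rho_T)+(1-\lambda)\,\omega_T\,Q(T-1)\Big),\qquad Q(T)=S(T)-C(T)+C^\rho(T).\tag{7}$$

Thus $Q(T)$ is the unspent surplus. The choice $\omega_T=0$ gives back $\mathcal A^\rho$.

**Theorem 3.1.** *Assume (1). For any base procedure $\mathcal A^0$ and any $\gamma'$ and $\omega$, the reinvested SUR procedure has the following properties.*

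*(i) It dominates $\mathcal A^\rho$, hence $\mathcal A^0$, and it controls the mFDR.*

*(ii) If $\mathcal A^0$ is monotone and (2) holds, it controls the FDR.*

*(iii) Its budget satisfies $\alpha(1\vee L(T))\le B(T)\le\alpha(1\vee R(T))$. If the procedure is capped and $L(T)\ge2$, then*
$$B(T)\ge\alpha R(T)-(2+\epsilon_{L(T)})\,\delta_{L(T)}N(T),$$
*where $\epsilon_\ell\to0$ is a deterministic sequence depending only on $\alpha$ and $\lambda$.*

For a capped procedure, the budget is therefore asymptotic to the full mFDR budget $\alpha R(T)$ on every path with $L(T)\to\infty$. The gain over $\mathcal A^\rho$ can be arbitrarily large.

**Example 3.1.** Take $\lambda=0$, $\alpha<1/2$ and $\gamma'_1=1$. Let the base be LORD++ with $\gamma$ nonincreasing and summing to one. Choose an integer $n$ and a number $r$ with $\alpha(\gamma_1+1/n)<r<\alpha$, and let all nulls be false. At multiples of $n$, let $p_t=0$ and $F_t=0$ on $[0,1)$. At other times, let $p_t=r$ and $F_t(u)=r\mathbf 1\{u\ge r\}$ on $[0,1)$.

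The base levels never exceed $\alpha(\gamma_1+1/n)$, so $L(T)=\lfloor T/n\rfloor$. The procedure $\mathcal A^\rho$ accumulates its reward until it reaches $r$, so it makes infinitely many extra discoveries. Each costs at least $r$, so asymptotically it rejects at most a fraction $(1+\alpha/r)/n$ of the hypotheses.

In (7), take $\omega_TQ(T-1)=r\wedge Q(T-1)$. The surplus is then charged only at extra discoveries, and by at most $r$. By (iii), $Q(T)\ge(\alpha-r-o(1))N(T)\to\infty$. The reinvested procedure thus rejects all hypotheses from some time on.

### 3.3. A general criterion for FDR control

Part (ii) follows from a result in which $\mathcal A$ may depend on the past in any way.

**Theorem 3.2.** *Assume (1) and (2). Let $\mathcal A$ be any procedure dominating a monotone procedure $\mathcal A^0$. If $C(T)\le B(T)$ almost surely, then $\mathrm{FDR}(T)\le\alpha$.*

For $\mathcal A=\mathcal A^0$ and $F_t(u)=u$, this is the familiar criterion behind LORD++ and SAFFRON. Since $\beta_k(t)\le C(t)$, summation by parts gives a simpler sufficient condition on the event $L(T)\ge1$, namely $\sum_{t\le T}c_t/(L(T)+N(t))\le\alpha$. The smaller values of $\beta_k$ in (6) are what make the discount vanish.

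## 4. The optimal discount

For $\kappa\ge0$ and an integer $\ell_0\ge3$, consider the linear budget
$$B_\kappa(T)=\alpha(1\vee L(T))+\mathbf 1\{L(T)\ge\ell_0\}\,\big(\alpha-\kappa\delta_{L(T)}\big)_+N(T).$$

**Theorem 4.1.** *Fix $\alpha\in(0,1)$ and $\lambda\in[0,1)$.*

*(i) For every $\kappa>1$ there is $\ell_0=\ell_0(\alpha,\lambda,\kappa)$ with the following property. Under (1) and (2), every capped procedure that dominates a monotone procedure and satisfies $C(T)\le B_\kappa(T)$ for all $T$ controls the FDR.*

*(ii) For every $\kappa<1$ and every $\ell_0$, this property fails. It fails already for independent $p$-values, uniform nulls and a monotone procedure satisfying (3).*

The surplus $B_\kappa(T)-\alpha(1\vee L(T))$ is nondecreasing, so it can replace $S(T)$ in (7). The induction in the proof of Theorem 3.1 then gives $C\le B_\kappa$. For $\lambda=0$, this yields an FDR controlling procedure that dominates $\mathcal A^\rho$ and has any prescribed constant $\kappa>1$. For $\lambda>0$ and base levels at most some $\lambda'<\lambda$, part (i) applies after truncating (7) at $\lambda'$.

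## 5. Discussion

### 5.1. Conclusion

A monotone base procedure can receive its whole super-uniformity reward without losing FDR control. The resulting extra discoveries can also be reinvested. The discount that a linear budget must apply to them is $(1+o(1))\delta_L$.

### 5.2. Future directions

The budget (6) is explicit, but we have not computed the threshold $\ell_0$ in Theorem 4.1. The lower bound concerns conditions valid for every way of spending the budget, so particular spending rules may tolerate a smaller discount. This matters most when the base procedure makes few discoveries. The choice of $\omega_T$ in applications also remains to be studied.

## Appendix A. Proofs

Put $\xi_t=R_t-c_t$. For $t\in\mathcal H_0$, assumption (1) gives $\mathbf P(p_t\ge\lambda\mid\mathcal F_{t-1})\ge1-\lambda$, and therefore
$$\mathbf E[\xi_t\mid\mathcal F_{t-1}]\le0.\tag{8}$$
For a fixed horizon $T$, we write $L,N,R,V,C$ for the values at $T$, and set $K_t=1\vee(L+N(t))$. For $x\in(0,1)$ we write $s=1-x$.

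### A.1. Proofs for online FDR control

Theorem 3.2 comes first, since Theorem 3.1 uses it.

**Proof of Theorem 3.2.** Let $M^{\rm irr}_t$ be the sum of $\xi_i$ over irregular null times $i\le t$. Let $Z_t\in\mathbb R^2$ be the sum of the positive and negative parts $(\xi_i^+,\xi_i^-)$ over regular null times $i\le t$. For $x\in(0,1)$, take $f$ from Lemma A.2 and set
$$Y_t=M^{\rm irr}_t+f(Z_t),\qquad \Gamma(x)=\sum_{t=1}^Tx^{K_t-1}(Y_t-Y_{t-1}).$$
Lemma A.1 gives $\mathbf E\Gamma(x)\le0$. We will show that
$$\mathrm{FDP}(T)\le\alpha+\int_0^1\Gamma(x)\,dx.\tag{9}$$
Since $\xi_i^-\le c_i$, Lemma A.2 gives $Y_t\ge V(t)-C(t)$ and, for every $j$,
$$Y_t\ge-C^{\rm irr}(t)-(s+q_j)C^{\rm reg}(t)-\frac m{2q_j}\log\Big(1+\frac{j(j+1)q_j}s\Big).\tag{10}$$

If $L=0$, all times up to $T$ are irregular and $C\le\alpha$. Then
$$\int_0^1\Gamma(x)\,dx=\sum_{t\le T,\ t\in\mathcal H_0}\frac{\xi_t}{K_t}\ge\mathrm{FDP}(T)-C,$$
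which proves (9).

If $L\ge1$, then $K_t$ increases by one at each extra discovery and is otherwise constant. Summation by parts yields
$$\Gamma(x)=x^{R-1}Y_T+\sum_{k=L}^{R-1}x^{k-1}s\,Y_{t_k}.\tag{11}$$
Under the probability density $k(k+1)x^{k-1}s$ on $(0,1)$, the mean of $s$ is $2/(k+2)$ and the mean of $1/s$ is $k+1$. Integrate (10), using Jensen's inequality for the logarithm. Together with $Y_t\ge-C(t)$, this gives
$$\int_0^1x^{k-1}s\,Y_{t_k}\,dx\ge-\frac{\beta_k(t_k)}{k(k+1)}.$$
By (6) and (11), $\int_0^1\Gamma(x)\,dx\ge(V-C)/R-\alpha+B(T)/R$. Since $C\le B(T)$, this proves (9).

In both cases $\Gamma(x)\ge-C\ge-mT$. Fubini's theorem therefore applies, and taking expectations in (9) finishes the proof. ∎

**Proof of Theorem 3.1.** We first recall why (4) respects the base budget, as DMR showed. Put $e_t=\alpha^\rho_t-\alpha^0_t$ and $I_t=\mathbf 1\{p_t\ge\lambda\}$. By induction $e_t\ge0$, and summing (4) gives
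$$e_T+\sum_{t<T}I_te_t\le\sum_{t<T}I_t\rho_t.$$
Hence $\sum_{t\le T}I_t(F_t(\alpha^\rho_t)-\alpha^0_t)=\sum_{t\le T}I_t(e_t-\rho_t)\le0$. By (3), $C^\rho(T)\le\alpha(1\vee L(T))$.

Domination is clear from (7). We show by induction that $Q(T)\ge0$ and $C(T)\le B(T)$. Suppose both hold before time $T$. Since $F_T(u)\le u$,
$$F_T(\alpha_T)\le F_T(\alpha^\rho_T)+(1-\lambda)\omega_TQ(T-1).$$
So $C-C^\rho$ increases by at most $Q(T-1)$ at time $T$. Lemma A.3 gives $S(T)\ge S(T-1)$, whence $Q(T)\ge0$. It follows that $C(T)\le C^\rho(T)+S(T)\le B(T)$.

This also shows $S(T)\ge0$, and $B(T)\le\alpha(1\vee R(T))$ holds by definition. By (8), $\mathbf EV\le\mathbf EC\le\alpha\mathbf E[1\vee R]$, which proves (i). Part (ii) follows from Theorem 3.2.

It remains to prove the last bound in (iii). For a capped procedure, the irregular times end at the first base discovery. Before that time the total charge is at most $\alpha$, so $C^{\rm irr}\le\alpha+m$. Also $C(t_k)\le\alpha(1\vee R(t_k))\le\alpha k$. Lemma A.4 now gives
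$$\beta_k(t_k)\le\alpha+m+b_k(\alpha k)\le(1+o(1))\sqrt{m\alpha k\log k}.$$
The weights $1/(k(k+1))$ have total mass $N/(LR)$ on $L\le k<R$, and $1/L$ on $k\ge L$. Since $\sqrt{k\log k}$ increases, its weighted average over the first range is at most that over the second. Thus
$$R\sum_{k=L}^{R-1}\frac{\sqrt{k\log k}}{k(k+1)}\le N\sum_{k\ge L}\frac{\sqrt{k\log k}}{k(k+1)}=(2+o(1))N\sqrt{\frac{\log L}L}.$$
Substitution in (6) proves (iii). ∎

### A.2. Proofs for the optimal discount

**Proof of Theorem 4.1(i).** Fix $\varepsilon\in(0,1)$, to be chosen below. For $x\in(0,1)$, let $\nu$ be the first time at which both $L(t)\ge\ell_0$ and $N(t)\ge\varepsilon/s$. Define $Y_t$ as in the proof of Theorem 3.2 for $t\le\nu$. All later times are regular, and for them we set
$$Y_t=Y_\nu+\tilde f(Z_t-Z_\nu),\qquad\tilde f(y,z)=\frac{\sqrt s}4\big((y-z)_+^2-mz\big).$$
The function $\tilde f$ is admissible in the sense of Section A.4. It has the required monotonicity, and the inequality $(w+v)_+^2\le w_+^2+2w_+v+v^2$ with $w=y-z$ gives
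$$\frac4{\sqrt s}\,\mathcal D\tilde f\le x(2w_++u)+(-2w_++d)-m\le0.$$
So the sum $\Gamma(x)$ built from this $Y$ satisfies $\mathbf E\Gamma(x)\le0$. Since $\sqrt s\,w_+^2/4\ge(w-s^{-1/2})_+$, we have for $t>\nu$
$$Y_t\ge\max\{Y_\nu,\ V(t)-C(t)-s^{-1/2}\}-m\sqrt s\,C(t)/4.\tag{12}$$
In particular, $\Gamma(x)$ is again bounded below uniformly in $x$, and it suffices to prove (9).

If $L<\ell_0$, then $\nu>T$ and $C\le\alpha(1\vee L)$. The case $L=0$ is unchanged. For $L\ge1$, (11) gives
$$\int_0^1\Gamma(x)\,dx\ge\frac{V-C}R-C\Big(\frac1L-\frac1R\Big)\ge\frac VR-\alpha.$$

Now suppose $L\ge\ell_0$. Below, $A$ denotes constants depending only on $\alpha$ and $\lambda$. Terms $o(1)$ tend to zero as $L\to\infty$ with $\varepsilon$ fixed, uniformly in everything else.

Put $n=L+\varepsilon/s$. At a time $t<\nu\wedge T$, either $L(t)<\ell_0$ or $N(t)<\varepsilon/s$, so $C(t)\le\alpha n$. Hence $C(\nu\wedge T)\le\alpha n+m$. As before, $C^{\rm irr}\le\alpha+m$. Using $1/s\le n/\varepsilon$ in (10), Lemma A.4 gives
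$$-Y_t\le\alpha sL+(1+o(1))\sqrt{m\alpha n\log n}\qquad(t\le\nu\wedge T).$$
When $\log L\ge2$ we have $\log n\le(n/L)^{1/2}\log L$. The right side is therefore at most
$$G(s)=\alpha sL+(1+o(1))\,L\delta_L\Big(1+\big(\varepsilon/(sL)\big)^{3/4}\Big).$$
Next, $C(t_k)\le\alpha k$, $C\le\alpha R$, and
$$Rx^{R-1}+\sum_{k=L}^{R-1}kx^{k-1}s\le\sum_{k\ge L}kx^{k-1}s\le x^{L-1}(L+1/s).$$
Combining these bounds with (11) and (12), we obtain
$$\Gamma(x)\ge x^{R-1}(V-C)-(x^{L-1}-x^{R-1})G(s)-A\,\mathbf 1\{sN\ge\varepsilon\}\,x^{L-1}\sqrt L\big((sL)^{-1/2}+(sL)^{1/2}\big).$$

To integrate, note that $x^{L-1}-x^{R-1}$ has integral $N/(LR)$ and is at most $x^{L-1}(1\wedge sN)$. Also $\mathbf 1\{sN\ge\varepsilon\}\le(1\wedge sN)/\varepsilon$. For $a\in\{-\frac34,-\frac12,\frac12,1\}$, the bound $x^{L-1}\le e^{1-sL}$ gives
$$\int_0^1x^{L-1}(1\wedge sN)(sL)^a\,dx\le A\Big(\frac1L\wedge\frac N{L^2}\Big)\le\frac{2AN}{LR}.$$
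Consequently,
$$\int_0^1\Gamma(x)\,dx\ge\frac{V-C}R-\frac NR\Big((1+o(1))(1+A\varepsilon^{3/4})\delta_L+\frac A{\varepsilon\sqrt L}\Big).$$
Choose $\varepsilon$ with $1+A\varepsilon^{3/4}<\kappa$. Then choose $\ell_0$ so that, for $L\ge\ell_0$, the last bracket is at most $\kappa\delta_L$ and $\kappa\delta_L\le\alpha$. Since $C\le\alpha R-\kappa\delta_LN$, (9) follows. ∎

**Proof of Theorem 4.1(ii).** Fix $\kappa'\in(\kappa,1)$ and take $F_t$ to be the identity. For $a\in(0,1)$, with $a<\lambda$ if $\lambda>0$, put $d=ma$. Put $u=1-a$ if $\lambda=0$, and $u=1$ otherwise. We have $u(u+d)\to m$ as $a\downarrow0$ in the first case and as $a\uparrow\lambda$ in the second. Fix $a$ with $u(u+d)>\kappa'^2m$. For a large integer $n$, set $\ell=n/(1-\alpha)$ and $y=\kappa'\ell\delta_\ell$.

*Construction.* The stream has four blocks:

1. $n$ false nulls with $p_t=0$;
2. $n'$ independent uniform nulls;
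3. $n$ false nulls with $p_t=a/n$;
4. $n'$ further independent uniform nulls.

Call $B_\kappa-C$ the wealth. To *exhaust* a block is to test at level $a$ until the wealth is first below $2d$, and at level $0$ for the rest of the block.

The procedure $\mathcal A^0$ exhausts block 2 and uses level $0$ elsewhere. It satisfies (3). It is monotone, because smaller $p$-values can only raise the wealth while testing lasts.

Let $M_1$ be the sum of $\xi_t$ over block 2, and let $\mathcal G=\{-n^{4/5}\le M_1\le-y\}$. The procedure $\mathcal A$ agrees with $\mathcal A^0$, except that on $\mathcal G$ it tests block 3 at level $a/n$ and exhausts block 4. Each test costs at most $d$, and so does the whole of block 3. Hence $C\le B_\kappa$ at all times.

During exhaustion, the wealth starts at $O(n)$, has bounded increments, and has drift at most $-(1-\alpha)a$. Exhaustion thus takes $O(n)$ tests in expectation. By dominated convergence, it suffices to show that the FDR exceeds $\alpha$ in the limit $n'\to\infty$, where each exhausted block ends with wealth in $[d,2d)$.

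*The end of block 2.* Let $V_1$ count the false discoveries so far, so that $L=n+V_1$ from then on. Wald's identities give $\mathbf EM_1=0$ and $\mathbf EM_1^2=O(n)$. With $w\in[d,2d)$ the remaining wealth,
$$M_1=V_1-\alpha L+w=(1-\alpha)V_1-\alpha n+w=(1-\alpha)(L-\ell)+w.\tag{13}$$
The current false discovery proportion is $\mathrm{FDP}_1=\alpha+M_1/L+O(1/n)$. By (13), $\mathbf E[M_1/L]=\mathbf E[M_1(1/L-1/\ell)]=O(1/n)$. Therefore $\mathbf E\,\mathrm{FDP}_1\ge\alpha-O(1/n)$.

*The probability of $\mathcal G$.* Put
$$v=\frac{\alpha n-y-2d}{1-\alpha},\qquad j=\Big\lceil\frac{(u+d)v+y+2d}d\Big\rceil.$$
Imagine testing all of block 2 at level $a$. Let $X$ count the rejections among the first $j$ tests with $\xi_t\ne0$. Then $X$ is binomial with parameters $j$ and $d/(u+d)$. The wealth after these tests would be $\alpha n-(1-\alpha)X+(u+d)X-dj$. This is increasing in $X$ and nonpositive at $X=v$.

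So on $\{X\le v\}$ the actual testing has stopped by then, and $V_1\le v$. By (13), this implies $M_1\le-y$. Moreover,
$$\mathbf EX-v=\frac y{u+d}+O(1),\qquad\operatorname{Var}X\sim\frac{\alpha\ell u}{u+d}.$$
For a fixed success probability, binomial and normal tails are asymptotically equivalent at standardized deviations that tend to infinity and are $o(j^{1/6})$ (Feller, 1968, Section VII.6). Hence
$$\mathbf P(M_1\le-y)\ge n^{-\kappa'^2m/(2u(u+d))+o(1)}.$$
Chebyshev's inequality gives $\mathbf P(|M_1|>n^{4/5})=O(n^{-3/5})$. Thus $\mathbf P(\mathcal G)\ge n^{-1/2+\eta}$ for some $\eta>0$ and all large $n$.

*The gain on $\mathcal G$.* Let $M_2$ be the sum of $\xi_t$ over block 4. Its conditional second moment given the first three blocks is $O(n)$. At the end of the stream, $C=\alpha R-\kappa\delta_LN+O(1)$ and $V=C+M_1+M_2+O(1)$. So the final proportion satisfies
$$\mathrm{FDP}-\mathrm{FDP}_1=\frac NR\Big(-\frac{M_1}L-\kappa\delta_L\Big)+\frac{M_2}R+O(1/n).$$
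On $\mathcal G$ we have $L\sim\ell$ by (13), and $N\ge n$. The first term is thus at least a positive constant times $\delta_\ell$. The other terms have conditional mean $O(n^{-1/2})=o(\delta_\ell)$. For large $n$ the conditional mean gain exceeds $n^{-1/2}$, and so
$$\mathrm{FDR}\ge\alpha-O(1/n)+n^{-1+\eta}>\alpha.\qquad∎$$

### A.3. Proof for full reinvestment

**Proof of Proposition 3.1.** Define the wealth $W$ as the total earnings minus $\sum_tF_t(\alpha_t)$. The earnings are $W_0$ before the first discovery and $\alpha R$ afterwards. We construct a fixed sequence of tests, keeping track of its finitely many decision histories. All wealths will stay in $(0,1)$.

*Two kinds of test.* A *blank* has $p_t=1$ and $F_t(u)=\mathbf 1\{u\ge1\}$. During a run of blanks after time $t_0$, as long as the levels are below one, (5) reads
$$\alpha_t=z_t+\sum_{t_0<i<t}\gamma'_{t-i}\alpha_i.$$
Here $z_t\ge0$ is the amount already scheduled at time $t_0$. Summing (5) and using $\sum\gamma_t=\sum\gamma'_t=1$ shows that $\sum_{t>t_0}z_t=W$.

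So $(\alpha_t)$ is the convolution of $(z_t)$ with the renewal sequence of $\gamma'$. That sequence is at most one and, by the renewal theorem (Feller, 1968, Chapter XIII), tends to $1/\mu$, where $\mu=(h+1)/2$. Therefore $\alpha_t\le W<1$ and $\alpha_t\to W/\mu$.

An *$r$-test* has $F_t(u)=r\mathbf 1\{u\ge r\}$ on $[0,1)$ and $F_t(1)=1$. We always choose $\mu r$ different from every current wealth. We precede the test by enough blanks that $\alpha_t\ge r$ on exactly those histories with $W>\mu r$. These histories pay $r$, and they reject if $p_t=r$. The others pay nothing and do not reject.

*One null step.* Call the history with no false discovery *clean*. We maintain the invariant that its wealth $w$ is strictly larger than every other wealth. Choose $\mu r$ below $w$, but above $w/2$ and all other wealths. Apply a null $r$-test, with $p_t=r$ with probability $r$ and $p_t=1$ otherwise.

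Only the clean history is affected. It gives rise to one new history with a false discovery, and its own wealth becomes $w'=w-r\in(0,(1-1/(2\mu))w)$. By avoiding finitely many values of $r$, we ensure that no other wealth equals $w'$.

While the largest other wealth exceeds $w'$, apply an $r'$-test with $p_t=1$ and $\mu r'$ strictly between these two wealths, again avoiding ties. This leaves the clean history unchanged and lowers some other wealth by more than $w'/\mu$. After finitely many such tests the invariant is restored.

*The rounds.* Fix $0<\eta<\min(\alpha-W_0,1-2\alpha)$ and run rounds $k=0,\dots,k_0$. In each round, repeat the null step until $w<\eta$. Between rounds, apply an $r$-test to a false null with $p_t=r$, choosing $r$ as above. The clean history alone makes this true discovery. It pays less than $\eta$ and its wealth increases, so the invariant persists. All wealths stay below $2\alpha+\eta<1$.

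A history that makes its false discovery in round $k$ never rejects again, so its final FDP is $1/(k+1)$. Put $a_0=W_0$ and $a_k=\alpha k$ for $k\ge1$. By the end of round $k$, the values $r$ of the null steps sum to at least $a_k-(k+1)\eta$. The probability $P_k$ of a false discovery by then is thus at least $1-e^{-a_k+(k+1)\eta}$. With $P_{-1}=0$,
$$\mathrm{FDR}=\sum_{k=0}^{k_0}\frac{P_k-P_{k-1}}{k+1}\ge\sum_{k=0}^{k_0}\frac{P_k}{(k+1)(k+2)}.$$
Let $\eta\to0$ and then $k_0\to\infty$. ∎

### A.4. Auxiliary lemmas

Fix $x\in(0,1)$. For $f:\mathbb R^2\to\mathbb R$ and $u,d>0$, write
$$\mathcal Df(y,z)=x\,\frac{f(y+u,z)-f(y,z)}u+\frac{f(y,z+d)-f(y,z)}d.$$
We call $f$ *admissible* if it is nondecreasing in $y$, nonincreasing in $z$, and satisfies $\mathcal Df\le0$ whenever $u+d\le m$. Translates of admissible functions are admissible.

**Lemma A.1.** *Assume (1) and (2), and let $\mathcal A$ dominate a monotone $\mathcal A^0$. Let $(Y_t)_{t\le T}$ be a bounded adapted process whose increment $\Delta Y_t$ equals*

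- *$0$ at non-null times;*
- *$\xi_t$ at irregular null times;*
- *$f_t(\xi_t^+,\xi_t^-)-f_t(0,0)$ at regular null times, where $f_t$ is admissible and determined by $p_1,\dots,p_{t-1}$.*

*Then $\mathbf E\sum_{t\le T}x^{K_t-1}\Delta Y_t\le0$.*

**Proof.** Fix a null time $t\le T$ and condition on $\mathcal F_{t-1}$, which determines whether $t$ is regular. Put
$$w=x^{R(t-1)+L(T)-L(t)}=x^{L(T)+N(t)-R_t}.$$
Since $\mathcal A^0$ is monotone, $L(T)-L(t)$ is a nonincreasing function of the $p$-values. By (2), the conditional mean of $w$ given $p_t$ is nondecreasing in $p_t$. On the other hand, $\xi_t$ is a nonincreasing function of $p_t$. Chebyshev's association inequality and (8) give
$$\mathbf E[\xi_tw\mid\mathcal F_{t-1}]\le\mathbf E[\xi_t\mid\mathcal F_{t-1}]\,\mathbf E[w\mid\mathcal F_{t-1}]\le0.$$
It remains to find $\chi\ge0$, determined by the past, with $x^{K_t-1}\Delta Y_t\le\chi\,\xi_tw$.

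If $R_t=1$, then $x^{K_t-1}=w$. If $R_t=0$, then $\xi_t\le0$ and $x^{K_t-1}\ge w$. So $\chi=1$ works at irregular times.

At a regular time $L(T)\ge1$, so $x^{K_t-1}=w/x$ when $R_t=0$. Put $d=mF_t(\alpha_t)$. Put $u=1-d$ if $\lambda=0$, and $u=1$ otherwise. Then $u+d\le m$, because $1+m\lambda=m$. Moreover, $\xi_t=u$ if $R_t=1$, and $\xi_t\in\{0,-d\}$ if $R_t=0$.

Let $\chi=(f_t(u,0)-f_t(0,0))/u$, or $\chi=0$ if $u=0$. When $R_t=1$ we have $\Delta Y_t=\chi\xi_t$. When $R_t=0$, admissibility gives $\Delta Y_t\le x\chi\xi_t$. In both cases the required inequality follows. ∎

**Lemma A.2.** *There is an admissible $f$, jointly measurable in $(x,y,z)$, such that $f(0,0)=0$, $f(y,z)\ge y-z$, and*
$$f(y,z)\ge-(s+q_j)z-\frac m{2q_j}\log\Big(1+\frac{j(j+1)q_j}s\Big)\qquad\text{for all }z\ge0,\ j\ge1.$$

**Proof.** For $q\in(0,1)$, put $\theta=2q/m$ and $U=y-x(1-q)z$. We first show that $\mathcal De^{-\theta U}\le0$ when $u+d\le m$. Let $\theta'=\theta-u\theta^2/2\in(0,\theta]$. Then $(1-e^{-\theta u})/u\ge\theta'$, and
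$$\log(1+d\theta')\ge d\theta'-d^2\theta^2/2\ge d\theta(1-q).$$
Using convexity of the exponential for the first step,
$$\frac{e^{x\theta(1-q)d}-1}d\le x\,\frac{e^{\theta(1-q)d}-1}d\le x\theta'\le x\,\frac{1-e^{-\theta u}}u.$$
This is the claim. Also $\mathcal DU=xq\le q$ and $\mathcal D(y-z)=-s$.

Let $\varphi(w)=e^{-w}-1+w\ge0$. Write $\theta_j,U_j$ for the quantities above with $q=q_j$, and put $\varepsilon_j=s/(j(j+1)q_j)$. Define
$$g(y,z)=y-z+\sum_{j\ge1}\frac{\varepsilon_j}{\theta_j}\,\varphi(\theta_jU_j).$$
The $j$-th term is $O(j^{-2})$ locally uniformly, so $g$ is continuous in $(x,y,z)$. We have $g(0,0)=0$, $g\ge y-z$, and $\mathcal Dg\le-s+\sum_j\varepsilon_jq_j=0$. Now set
$$f(y,z)=\inf_{y'\ge y,\ z'\le z}g(y',z').$$
This function is measurable, has the required monotonicity, and satisfies $f\ge y-z$ and $f(0,0)=0$.

The inequality $\mathcal Dg\le0$ says that $g(y,z)$ is at least a convex combination of $g(y+u,z)$ and $g(y,z+d)$, with weights independent of $(y,z)$. This property is preserved by translations and infima. So $f$ is admissible.

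For the last bound, elementary minimization gives
$$\min_w\{w+\varepsilon\varphi(w)\}=1-(1+\varepsilon)\log(1+1/\varepsilon)\ge-\log(1+1/\varepsilon).$$
Keep only the $j$-th term of the series, and use $y'-z'=U_j(y',z')-(s+xq_j)z'$. We obtain
$$g(y',z')\ge-(s+xq_j)z'-\theta_j^{-1}\log(1+1/\varepsilon_j).$$
For $z'\le z$ and $z\ge0$ we have $(s+xq_j)z'\le(s+q_j)z$, which completes the proof. ∎

**Lemma A.3.** *If $\mathcal A$ dominates $\mathcal A^0$ and $C(t)\le B(t)$ for all $t<T$, then $S(T)\ge S(T-1)$.*

**Proof.** If $L(T)=0$ or there is no discovery at $T$, the surplus does not change. Three cases remain.

Suppose $T$ is the first base discovery. Then $S(T-1)=0$, and every $\beta_k(t_k)$ in (6) is at most $C(T-1)\le\alpha$. Hence $B(T)\ge R(\alpha-\alpha(1-1/R))=\alpha$, so $S(T)\ge0$.

Suppose $T$ is a later base discovery. For $L\ge1$ we can write
$$S=\alpha N-\sum_{i=1}^N\frac{L+N}{L+i-1}\cdot\frac{\beta_{L+i-1}(\sigma_i-1)}{L+i},$$
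and only $L$ changes at time $T$. The first factor in each term is nonincreasing in $L$. So is the second, because $\log(1+a(k+1))/(k+1)$ is nonincreasing in $k$ for $a\ge0$, and hence so is $\beta_k(t)/(k+1)$.

Suppose $T$ is an extra discovery and $L(T)\ge1$. With $r=R(T-1)$, formula (6) gives
$$B(T)-B(T-1)=\frac{B(T-1)-\beta_r(T-1)}r\ge\frac{B(T-1)-C(T-1)}r\ge0.\qquad∎$$

**Lemma A.4.** *For fixed $A>0$, as the real number $n$ tends to infinity,*
$$\inf_{j\ge1}\Big\{q_j(\alpha n+m)+\frac m{2q_j}\log\big(1+Aj(j+1)nq_j\big)\Big\}\le(1+o(1))\sqrt{m\alpha n\log n}.$$

**Proof.** Since $q_j\to0$ and $q_{j+1}/q_j\to1$, we can choose $j$ with $q_j\sim\sqrt{m\log n/(4\alpha n)}$. Then $j=O(\log^2n)$, so the logarithm is $(1/2+o(1))\log n$. Each of the two terms is $(1/2+o(1))\sqrt{m\alpha n\log n}$. ∎
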